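\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\G{\mathbb G}
\def\M{\mathcal M}
\def\A{\mathcal A}
\def\Lc{\mathcal L}
\def\Zc{\mathcal Z}
\def\e{\varepsilon}
\def\DP{\mathrm{DP}}
\def\KL{\mathrm{KL}}
\def\id{\mathrm{id}}

\title{Cube root asymptotics for the hierarchical Dirichlet posterior\\ in monotone regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coverage theory for credible intervals in monotone regression concerns projections of an unconstrained posterior, which are in effect percentile bootstrap methods. We determine the local behavior of a genuine posterior, for the Dirichlet process prior with the customary hyperprior on its concentration parameter. This prior does not depend on the sample size. We show that the posterior moves the concentration parameter to the order $n^{1/3}$, and that it contracts at a point at exactly the rate $n^{-1/3}$, without a logarithmic factor. For all but countably many values of the rate of the hyperprior, the rescaled posterior converges to a Gibbs measure in a Brownian environment. The limiting coverage is then a universal function of one local parameter. For $95\%$ credible intervals it approaches $0$ where the regression function is steep and $0.9944$ where it is flat. Estimating the local parameter gives intervals with exact asymptotic coverage.
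\end{abstract}

\section{Introduction}
Monotonicity is often all that one is prepared to assume about a regression function, and it suffices for estimating the function without choosing a bandwidth, see \cite{GJ14}. It is less clear how the remaining uncertainty should be reported, and in particular whether a Bayesian analysis reports it correctly.

Let the data $D_n$ consist of $n$ independent pairs $(X_i,Y_i)$ with
\[
Y_i=f_0(X_i)+\e_i .
\]
Throughout, $f_0$ has a continuous positive derivative on $[0,1]$, and the $X_i$ have a continuous positive density $g$ on $[0,1]$. The errors are independent of the design and have a common sub-Gaussian distribution with mean $0$ and variance $\sigma^2>0$. Let $W$ be standard two-sided Brownian motion and $t_0\in(0,1)$. For the monotone least squares estimator $\hat f_n$, the variable $n^{1/3}\{\hat f_n(t_0)-f_0(t_0)\}$ converges in distribution to $\{\sigma^2f_0'(t_0)/g(t_0)\}^{1/3}$ times the slope at zero of the greatest convex minorant of $W(x)+x^2/2$, see \cite{Brunk}.

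Chakraborty and Ghosal \cite{CG} obtained a Bayesian counterpart of this result. Following \cite{LD}, they put a conjugate prior on unrestricted step functions and project each posterior draw on the monotone functions. The limiting coverage of their intervals is free of unknown parameters (about $0.963$ at credibility $0.95$), so a single table corrects it. For several covariates, see \cite{WG}. Groeneboom and Jongbloed \cite{GJ23} showed that this procedure amounts to a percentile bootstrap, and noted that the constraint is kept out of the prior mainly to make the posterior tractable. This raises the question of what happens if the prior lives on monotone functions and only Bayes' rule is applied.

The classical prior of this kind is the Dirichlet process \cite{Ferguson,Ramsey,LM}, and it is customary to give its concentration parameter $\alpha$ a gamma hyperprior \cite{EW}. The published local theory for such posteriors is limited. For Dirichlet mixtures of decreasing densities, with fixed $\alpha$, the pointwise bounds in \cite{Salomond} and \cite{JMP} are of order $n^{-2/9}$ up to logarithms, and both papers point out that the usual testing arguments fall short of the cube root rate. A limit theorem under a monotone compound Poisson prior is proved in \cite{RS}, for a support boundary which is itself a step function. We know of no published pointwise limit theorem for a smooth, strictly increasing $f_0$.

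We prove such a theorem for the Dirichlet process with a hyperprior on $\alpha$. The prior is specified in Section \ref{sec:prior}. In Section \ref{sec:limit} we construct, for each $\lambda>0$, a random probability measure $\mu_{\lambda,W}$ on increasing functions $\phi:\R\to\R$. Informally, it is the law of a gamma process of intensity $\lambda$, reweighted by
\[
\exp\Bigl\{\int(\phi(x)-x)\,dW(x)-\tfrac12\int(\phi(x)-x)^2\,dx\Bigr\}.
\]
The least squares limit corresponds to maximizing this weight.

In Section \ref{sec:alpha} we show that the posterior itself selects the regime in which this measure appears. If $\alpha\ll n^{1/3}$, the prior is too reluctant to make enough sizable jumps, and if $\alpha\gg n^{1/3}$, the prior cost exceeds anything the likelihood can repay. We compute the limit of the normalized log marginal likelihood and deduce that $n^{-1/3}\alpha$ concentrates on the maximizers of a deterministic criterion. For all but countably many values of the rate of the hyperprior there is a single maximizer $a^*$. Our main result, Theorem \ref{th:main} in Section \ref{sec:local}, then gives
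\begin{equation}\label{eq:main}
\Pi\Bigl(n^{1/3}\{f(t_0)-f_0(t_0)\}\le x\Bigm|D_n\Bigr)\stackrel{\mathcal D}\longrightarrow
\mu_{\lambda(t_0),W}\Bigl\{\Bigl(\frac{\sigma^2f_0'(t_0)}{g(t_0)}\Bigr)^{1/3}\phi(0)\le x\Bigr\},
\end{equation}
where
\begin{equation}\label{eq:lambda}
\lambda(t)=\frac{a^*}{\gamma(t)},\qquad \gamma(t)=\Bigl(\frac{g(t)f_0'(t)^2}{\sigma^2}\Bigr)^{1/3}.
\end{equation}

Section \ref{sec:cover} treats coverage. Its limit depends only on $\lambda(t_0)$ and the credibility. It tends to $0$ as $\lambda(t_0)\to0$, and to a value above the credibility as $\lambda(t_0)\to\infty$. So the undercoverage found by Cox \cite{Cox} and the overcoverage discussed in \cite{CG,GJ23} can both occur for one prior and one regression function. No fixed table repairs the intervals, but a correction based on an estimate of $\lambda(t_0)$ does.

\section{The prior and the local likelihood}\label{sec:prior}
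Write $\DP(m)$ for the law of the distribution function $F$ of a Dirichlet process on $[0,1]$ whose base measure is $m$ times Lebesgue measure. Our prior is
\[
f=\theta_0+(\theta_1-\theta_0)F,\qquad F\mid\alpha\sim\DP(\alpha),\qquad\alpha\sim\pi .
\]
The pair $(\theta_0,\theta_1)$ is independent of $(\alpha,F)$ and has a continuous positive density on $\{\theta_0<\theta_1\}$. The density $\pi$ satisfies $\log\pi(\alpha)=-b\alpha+o(\alpha)$ as $\alpha\to\infty$, for some $b\ge0$. For a gamma density, $b$ is the rate. Any other base distribution with a continuous positive density on $[0,1]$ reduces to the uniform one by a transformation of the $X_i$. We put
\[
K=\log\{f_0(1)-f_0(0)\}-\int_0^1\log f_0'(t)\,dt\ \ge0
\]
and assume that $b+K>0$. This only excludes the combination of $b=0$ with a linear $f_0$.

Let $\Pi_\alpha$ be the prior law of $f$ given $\alpha$. We use the normal likelihood with known $\sigma$ (see Remark \ref{rem:sigma} for estimated $\sigma$). So $\Pi(d\alpha,df\mid D_n)\propto e^{\ell_n(f)}\Pi_\alpha(df)\pi(\alpha)\,d\alpha$, where
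\[
\ell_n(f)=\sigma^{-2}\sum_{i=1}^n\Bigl\{\e_i(f-f_0)(X_i)-\tfrac12(f-f_0)^2(X_i)\Bigr\}.
\]

We need four standard facts about $F\sim\DP(m)$, see \cite{Ferguson,Sethuraman} and Chapter 4 of \cite{GV}.
\begin{enumerate}
\item[(D1)] Given the values of $F$ at the points of a finite partition, the pieces of $F$ on the cells, rescaled to distribution functions on $[0,1]$, are independent. The piece on a cell of length $p$ has law $\DP(mp)$.
\item[(D2)] $F$ has its atoms at independent uniform points, and the mass left after the first $k$ atoms is $(U_1\cdots U_k)^{1/m}$, for further independent uniform variables $U_i$. This realizes all $\DP(m)$ on one space, and by Scheff\'e's lemma $F$ is then continuous in $m$ in the supremum norm.
\item[(D3)] $F(x)=\Xi(mx)/\Xi(m)$ for a standard gamma process $\Xi$, and $F$ is independent of $\Xi(m)$.
\item[(D4)] The vector $q$ of increments over cells of lengths $p_1,\dots,p_k$ has the Dirichlet density
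\[
\frac{\omega(m)}{\prod_i\omega(mp_i)\,q_i}\,e^{-m\KL(p,q)},\qquad \KL(p,q)=\sum_ip_i\log\frac{p_i}{q_i},
\]
where $\omega(z)=\Gamma(z)z^{-z}e^z\asymp\max(z^{-1},z^{-1/2})$ on $(0,\infty)$.
\end{enumerate}

Let $\G_n$ and $G$ be the empirical and the true distribution function of the design. Almost surely $\sup|\G_n-G|=o(n^{-1/3})$. In all proofs we condition on a design sequence with this property; the unconditional statements follow by dominated convergence. The letters $c,C$ denote positive constants which may change from line to line.

Let $\M$ be the space of right-continuous nondecreasing functions $\R\to\R$, with the Polish topology of local $L_1$ convergence (equivalently, convergence at continuity points). Extend $f$ and $f_0$ by constants outside $[0,1]$. The \emph{local coordinates} at $t$ are
\begin{equation}\label{eq:local}
h=h_n(t)=\frac{n^{-1/3}}{\gamma(t)},\qquad \phi(x)=\frac{f(t+hx)-f_0(t)}{f_0'(t)h}.
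\end{equation}
Let $e_n$ be the function obtained in this way from $f_0$. The observations with $(X_i-t)/h$ in an interval $I$ contribute to $\ell_n(f)$ the amount
\[
H_{n,I}(\phi)=\int_I(\phi-e_n)\,dW_n-\tfrac12\int_I(\phi-e_n)^2\,dG_n,
\]
where
\[
W_n(x)=\frac{f_0'(t)h}{\sigma^2}\sum_i\e_i\bigl(1_{\{X_i\le t+hx\}}-1_{\{X_i\le t\}}\bigr),\qquad
G_n(x)=\frac{\G_n(t+hx)-\G_n(t)}{g(t)h}.
\]
On each side of zero, $W_n$ is a martingale with variance function $|G_n|$. On a bounded $I$ with $t+hI\subset[0,1]$ we have $G_n(x)\to x$ and $e_n'\to1$ uniformly, and $W_n\to W$ in distribution by Donsker's theorem. Here $t$ may depend on $n$.

For a continuous function $w$, define
\[
H_I^w(\phi)=\int_I(\phi(x)-x)\,dw(x)-\tfrac12\int_I(\phi(x)-x)^2\,dx ,
\]
where the first term is a Riemann--Stieltjes integral. Integration by parts gives
\begin{equation}\label{eq:parts}
\Bigl|\int_Iv\,dw\Bigr|\le\Bigl\{2\sup_I|v|+\mathrm{TV}_I(v)\Bigr\}\sup_I|w|,
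\end{equation}
also for integrators with finitely many jumps. Hence, if $W_n\to w$ uniformly on $I$, then $H_{n,I}\to H^w_I$ \emph{uniformly on bounded sets}, by which we mean sets of the form $\{\phi\in\M:\sup_I|\phi|\le R\}$.

\section{The limit posterior}\label{sec:limit}
Let $I=[x_1,x_2]$ and $\phi\in\M$. Let $Q_I^\lambda(\cdot\mid\phi)$ be the law of the function that equals $\phi$ outside $I$ and equals
\[
\phi(x_1)+\{\phi(x_2)-\phi(x_1)\}\,F\Bigl(\frac{x-x_1}{x_2-x_1}\Bigr),\qquad F\sim\DP(\lambda(x_2-x_1)),
\]
on $I$. Let $P_I^{\lambda,w}(\cdot\mid\phi)$ be the probability measure with density proportional to $\exp H_I^w$ with respect to $Q_I^\lambda(\cdot\mid\phi)$. By (D1), the posterior in local coordinates, given $\alpha$ and the path outside the interior of $I$, has the same form, with $\lambda=\alpha h$ and with $H_{n,I}$ in place of $H_I^w$.

A probability measure $\mu$ on $\M$ is a \emph{Gibbs measure} for $(\lambda,w)$ if it is invariant under all kernels $P_I^{\lambda,w}$. By (D1), invariance for one interval implies invariance for its subintervals. We call $\mu$ \emph{tempered} if $\phi(x)/x\to1$ as $|x|\to\infty$, $\mu$-almost surely. Finally, a continuous $w$ with $w(0)=0$ is \emph{regular} if
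\[
\|w\|_z=\sup_x\frac{|w(z+x)-w(z)|}{1+|x|}
\]
has a finite $\liminf$ both as $z\to\infty$ and as $z\to-\infty$. In that case $\|w\|_z<\infty$ for every $z$. The variables $\|W\|_z$ are identically distributed and have all moments, so $W$ is almost surely regular by Fatou's lemma.

\begin{theorem}\label{th:gibbs}
For regular $w$ and $\lambda>0$ there is exactly one tempered Gibbs measure $\mu_{\lambda,w}$. It is weakly continuous in $\lambda$, and it is the weak limit of $P_{I_k}^{\lambda,w}(\cdot\mid\id)$ whenever $I_k=[z_k-r_k,z_k+r_k]$ with $r_k\to\infty$ and $|z_k|\le r_k/4$. Under $\mu_{\lambda,w}$, for each $x$, the path is almost surely continuous at $x$, and the law of $\phi(x)$ is equivalent to Lebesgue measure.
\end{theorem}

The limit relation shows that $\mu_{\lambda,w}$ is measurable in $w$. By uniqueness, the map $\phi\mapsto\phi(z+\cdot)-z$ carries $\mu_{\lambda,w}$ to the measure belonging to $w(z+\cdot)-w(z)$. So $\phi(x)-x$ is a stationary process under $\E\mu_{\lambda,W}$.

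The proof uses three lemmas. The first one passes control of the path from one scale to the next smaller one. It will also be applied to the actual posterior. Put
\[
A_r=\bigl\{\phi\in\M:|\phi(r)-r|\le r/4,\ |\phi(-r)+r|\le r/4\bigr\}.
\]

\begin{lemma}\label{lem:step}
For each $\delta\in(0,1/8]$ there are $c,C>0$ with the following property. Let $r,\lambda>0$, $I=[-r,r]$ and $\phi\in A_r$, and let $H$ be a measurable functional with
\begin{equation}\label{eq:H}
\Bigl|H(\psi)+\tfrac12\int_I(\psi(x)-x)^2\,dx\Bigr|\le cr^3,\qquad\psi\in A_r .
\end{equation}
Then the probability measure proportional to $e^{H(\psi)}Q_I^\lambda(d\psi\mid\phi)$ gives mass at most
\[
\chi_\delta(\lambda,r)=C\{1+(\lambda r)^{-C}\}\exp(C\lambda r-cr^3)
\]
to the event $\{\sup_{|x|\le r/2}|\psi(x)-x|>\delta r\}$.
\end{lemma}

\begin{proof}
Put $c=\delta^3/24$ and $\mathcal E(\psi)=\frac12\int_I(\psi(x)-x)^2dx$. Let $e(x)$ be the point of $[\phi(-r),\phi(r)]$ nearest to $x$. Then $e(x)=x$ for $|x|\le3r/4$, and every path with the end values of $\phi$ satisfies $(\psi-x)^2\ge(e-x)^2+(\psi-e)^2$ on $I$. On the event in question, monotonicity gives $\int_I(\psi-e)^2\ge\delta^3r^3/3$, and hence $\mathcal E(\psi)\ge\mathcal E(e)+4cr^3$.

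Divide $I$ into $k=\lceil30/c\rceil$ equal cells. Let $q^0$ be the vector of normalized increments of the function that equals $e$ inside $I$ and $\phi$ at $\pm r$. Let $E$ be the event that the normalized increments of $\psi$ have the form $(1-1/k)q^0+q'/k$, where $q'$ is a probability vector with all entries at least $1/(2k)$. On $E$ we have $|\psi-e|\le5r/(2k)$ at the interior cell boundaries. Hence $\int_I|\psi-e|\le10r^2/k$ and $\mathcal E(\psi)\le\mathcal E(e)+cr^3$. By (\ref{eq:H}), the probability to be bounded is at most $e^{-cr^3}/Q_I^\lambda(E\mid\phi)$.

The event $E$ corresponds to a subset of the simplex whose volume depends only on $k$, and on which $\KL(p,q)\le\log(2k)$. By (D4), its probability is at least $C^{-1}(m\wedge1)^ke^{-Cm}$, where $m=2\lambda r$.
\end{proof}

Write $\chi=\chi_{1/8}$. For $\delta=1/8$, the complement of the event in Lemma \ref{lem:step} is contained in $A_{r/2}$. So if the conditional laws of a measure $\mu$ on $[-2^jr,2^jr]$ are of the kind described in the lemma for $j=1,\dots,J$, then
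\begin{equation}\label{eq:chain}
\mu(A_r^c)\le\sum_{j=1}^J\chi(\lambda,2^jr)+\mu(A_{2^Jr}^c).
\end{equation}

\begin{lemma}\label{lem:tail}
Let $w$ be regular and let $\mu$ be a Gibbs measure for $(\lambda,w)$ with $\liminf_j\mu(A_{2^j}^c)=0$. Then $\mu$ is tempered and, for an absolute constant $C$,
\begin{equation}\label{eq:tail}
\mu(A_r^c)\le\sum_{j\ge1}\chi(\lambda,2^jr),\qquad r\ge C(1+\|w\|_0).
\end{equation}
\end{lemma}

\begin{proof}
For $H=H_I^w$, the left side of (\ref{eq:H}) is at most $9r(1+r)\|w\|_0$ by (\ref{eq:parts}). So Lemma \ref{lem:step} applies when $r\ge C_\delta(1+\|w\|_0)$, and (\ref{eq:chain}) gives (\ref{eq:tail}) when $r$ is a power of $2$. By the Borel--Cantelli lemma, $A_{2^j}$ holds for all large $j$. A second application of Lemma \ref{lem:step} and Borel--Cantelli gives, for every $\delta$, that $\sup_{|x|\le2^{j-1}}|\phi(x)-x|\le\delta2^j$ for all large $j$. Thus $\mu$ is tempered, and (\ref{eq:chain}) now gives (\ref{eq:tail}) for general $r$.
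\end{proof}

\begin{lemma}\label{lem:closed}
Let $(\lambda_n,\phi_n)\to(\lambda,\phi)$ in distribution in $(0,\infty)\times\M$. For each $I$, let $H_{n,I}\to H_I^w$ uniformly on bounded sets. Suppose that, for each $I$ and all large $n$, the law of $(\lambda_n,\phi_n)$ does not change if $\phi_n$ is replaced by a draw from the law proportional to $e^{H_{n,I}}\,dQ_I^{\lambda_n}(\cdot\mid\phi_n)$. Then $\phi$ has no fixed points of discontinuity, and its conditional law given $\lambda$ is almost surely a Gibbs measure for $(\lambda,w)$.
\end{lemma}

\begin{proof}
The process $\phi$ has at most countably many fixed points of discontinuity. Take an interval $I$ whose end points are not among them. Suppose that $\lambda_n'\to\lambda'$ and $\phi_n'\to\phi'$, where $\phi'$ is continuous at these end points. With the coupling (D2), the paths drawn from $Q_I^{\lambda_n'}(\cdot\mid\phi'_n)$ converge uniformly on $I$. Integration by parts shows that $H_I^w$ is continuous under uniform convergence of monotone paths. So the reweighted laws converge weakly to $P_I^{\lambda',w}(\cdot\mid\phi')$, by bounded convergence. By the extended continuous mapping theorem, the law of $(\lambda,\phi)$ is invariant under $P_I^{\lambda,w}$.

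Since $\DP(m)$ has no fixed atoms, it follows that $\phi$ has no fixed discontinuity inside $I$, and hence none at all. Now take $I=[-k,k]$, $k=1,2,\dots$, and condition on $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gibbs}]
For uniqueness we adapt the classical argument for one-dimensional systems (compare Section 8.3 of \cite{Georgii}). Choose $R$ such that $\|w\|_z\le R$ for arbitrarily large positive and negative $z$. Lemma \ref{lem:tail}, translated to such a point $z$, gives an $r\ge1$, depending only on $(\lambda,R)$, for which every tempered Gibbs measure gives mass at least $3/4$ to $\{\phi(z+\cdot)-z\in A_r\}$.

Take two such points $z_-<-r$ and $z_+>r$. With probability at least $1/2$ both events occur. Now apply the kernels of the disjoint intervals $[z_\pm-r,z_\pm+r]$. Under the reference law, $\phi(z_\pm)$ is an affine image of a Beta$(\lambda r,\lambda r)$ variable, and $|H_I^w|$ is bounded in terms of $r$ and $R$. Hence the law of $(\phi(z_-)-z_-,\phi(z_+)-z_+)$ dominates $\eta$ times the uniform law on $[-r/2,r/2]^2$, where $\eta>0$ depends only on $(\lambda,R)$. Given these two values, all Gibbs measures induce the same law on $[z_-,z_+]$. Letting $z_\pm\to\pm\infty$, we find that any two tempered Gibbs measures satisfy
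\[
\sup_E|\mu(E)-\mu'(E)|\le1-\eta .
\]
The minimum $\mu\wedge\mu'$ is invariant under every kernel, because its image has the same total mass and lies below both $\mu$ and $\mu'$. If $\mu\ne\mu'$, the normalized versions of $\mu-\mu\wedge\mu'$ and $\mu'-\mu\wedge\mu'$ would therefore be mutually singular tempered Gibbs measures. This contradicts the last display.

For existence, let $\mu_k=P_{I_k}^{\lambda,w}(\cdot\mid\id)$. Since $\sup_{I_k}|w|=O(r_k)$, Lemma \ref{lem:step} applies on $I_k$ with $\delta=1/32$ for large $k$. It shows that $\mu_k(A_{s_k})\to1$, where $s_k$ is a power of $2$ in $[r_k/8,r_k/4]$. By (\ref{eq:chain}), $\lim_j\limsup_k\mu_k(A^c_{2^j})=0$. So $(\mu_k)$ is tight by Helly's theorem. Every limit point is a tempered Gibbs measure by Lemmas \ref{lem:closed} and \ref{lem:tail}. Continuity in $\lambda$ follows in the same way, with (\ref{eq:tail}) providing tightness.

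The last assertion follows from invariance under the kernel of $[-r,r]$, as $r\to\infty$, since that kernel is equivalent to its Dirichlet reference law.
\end{proof}

\section{The posterior of the concentration parameter}\label{sec:alpha}
Let $\Lc_n(\alpha)=\int e^{\ell_n}\,d\Pi_\alpha$ be the marginal likelihood. For an integer $M\ge2$, put $L=M^4$. Let $\Zc(\lambda;y,y')$ be the expectation of $\exp H^W_{[0,L]}$ under $Q^\lambda_{[0,L]}$, for the end values $\phi(0)=y$ and $\phi(L)=L+y'$. Define
\[
\Lambda_M(\lambda)=L^{-1}\,\E\max_{|y|,|y'|\le M}\log\Zc(\lambda;y,y').
\]
This is a continuous function of $\lambda$, and it does not involve the regression model.

\begin{theorem}\label{th:alpha}
As $M\to\infty$, $\Lambda_M$ converges locally uniformly on $(0,\infty)$ to a function $\Lambda$ which is bounded above and satisfies $\Lambda(0+)=-\infty$. Locally uniformly in $a>0$, in probability,
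\begin{equation}\label{eq:free}
n^{-1/3}\log\Lc_n(an^{1/3})\longrightarrow\int_0^1\gamma(t)\Lambda\bigl(a/\gamma(t)\bigr)\,dt-aK .
\end{equation}
The set $\A$ of maximizers of
\[
\Psi(a)=\int_0^1\gamma(t)\Lambda\bigl(a/\gamma(t)\bigr)\,dt-(b+K)a
\]
is a nonempty compact subset of $(0,\infty)$, and for each $\eta>0$,
\[
\Pi\bigl(\mathrm{dist}(n^{-1/3}\alpha,\A)>\eta\bigm|D_n\bigr)\longrightarrow0\quad\text{in probability.}
\]
For given $f_0$, $g$ and $\sigma$, the set $\A$ is a single point $a^*$ for all but countably many $b$.
\end{theorem}

The term $aK$ comes from the large deviation rate of the Dirichlet process \cite{LS}. For the scale parameter of a Gaussian prior, where the marginal likelihood is explicit, a comparable balance is analyzed in \cite{SVZ}.

We use a grid whose cells have unit length in local coordinates, up to $o(1)$. Put $N=\lfloor n^{1/3}\int_0^1\gamma\rfloor$ and define $\tau_0,\dots,\tau_N$ by $\int_0^{\tau_j}\gamma=(j/N)\int_0^1\gamma$. Let
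\[
y_j=\frac{f(\tau_j)-f_0(\tau_j)}{f_0'(\tau_j)h_n(\tau_j)},\qquad d_j=1+|y_{j-1}|+|y_j|,\qquad
\xi_j=1+n^{-1/3}\max_{t\le\tau_j}\Bigl|\sum_{\tau_{j-1}<X_i\le t}\e_i\Bigr|.
\]
Each cell $(\tau_{j-1},\tau_j]$ contains a number of design points of exact order $n^{2/3}$. The $\xi_j$ are independent, and by Doob's inequality their moments of every order are uniformly bounded.

Write the contribution of cell $j$ to $\ell_n(f)$ as $S_j-V_j/2$, where $S_j$ is the term containing the errors. On this cell, the supremum and the variation of $f-f_0$ are at most $Cn^{-1/3}d_j$ in absolute value. By monotonicity, a large positive $y_j$ forces a comparable deviation on all of cell $j+1$, and a large negative $y_j$ does so on cell $j$. Hence, for all nondecreasing $f$,
\begin{equation}\label{eq:cell}
|S_j|\le C\xi_jd_j,\qquad0\le V_j\le Cd_j^2,\qquad y_j^2\le C(1+V_j+V_{j+1}),
\end{equation}
the last inequality for $0<j<N$. For $R>0$, put
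\[
B_n(R)=\Bigl\{f:\sum_{0<j<N}y_j^2\le RN\Bigr\}.
\]
On this set, $|f-f_0|=O(N^{-1/2})$ uniformly on $[\tau_1,\tau_{N-1}]$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:lik}
There are constants $c_0,C_0>0$ and events $\Omega_n$, with $\P(\Omega_n)\to1$, on which $\sum_j\xi_j^4\le C_0N$ and, for all nondecreasing $f$,
\[
S_j-V_j/4\le\sqrt N\quad(j=1,N),\qquad\qquad\ell_n(f)\le C_0N-c_0\sum_{0<j<N}y_j^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:prior}
The following statements hold for all large $n$. In (i) and (ii), $n^{-1/3}\alpha$ ranges over a compact subset of $(0,\infty)$, on which $C$ may depend.
\begin{enumerate}
\item[(i)] Given values $y_j,y_{j'}\in[-\frac14,\frac14]$, with $j<j'$, the conditional $\Pi_\alpha$-probability that $|y_i|\le\frac14$ for all $j<i<j'$ is at least $e^{-C(j'-j)}$.
\item[(ii)] Fix $M\ge2$, and let $0=j_0<\dots<j_k=N$ have gaps between $4M$ and $2M^4$. On $[-M,M]^{k+1}$, the $\Pi_\alpha$-density of $(y_{j_0},\dots,y_{j_k})$ is at least $\exp\{-\alpha K-CkM-o(N)\}$, where $C$ does not depend on $M$.
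\item[(iii)] Let $\eta,a_0>0$ and $\delta_n\to0$. For all $\alpha\ge a_0n^{1/3}$, the event that $|f-f_0|\le\delta_n$ on $[\delta_n,1-\delta_n]$ has $\Pi_\alpha$-probability at most $e^{-\alpha(K-\eta)}$.
\item[(iv)] For all $R,R'>0$ there is an $a_0>0$ such that $\Pi_\alpha(B_n(R))\le e^{-R'N}$ for all $\alpha\le a_0n^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:alpha}]
We use a block decomposition, as is usual for thermodynamic limits. Until the last step, $\alpha=an^{1/3}$ with $a$ in a fixed compact interval. Constants $C$ do not depend on $M$.

The event $\{|y_0|,|y_N|\le1/4\}$ has prior probability at least $cN^{-2}$. So Lemma \ref{lem:prior}(i), (\ref{eq:cell}) and Lemma \ref{lem:lik} give, on $\Omega_n$,
\begin{equation}\label{eq:crude}
e^{-CN}\le\Lc_n(\alpha)\le e^{C_0N}.
\end{equation}

\emph{Step 1: a law of large numbers.} Fix $M$ and call $(\tau_j,\tau_{j+L}]$ block $j$. Let $\ell_{n,j}$ be its contribution to $\ell_n$, and put
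\[
\Zc_{n,j}(a;y,y')=\int e^{\ell_{n,j}}\,d\Pi_\alpha(\,\cdot\mid y_j=y,\ y_{j+L}=y'),\qquad
T_{n,j}(a)=\max_{|y|,|y'|\le M}\log\Zc_{n,j}(a;y,y').
\]
By (\ref{eq:cell}), $\sup_a|T_{n,j}(a)|\le C_M\sum_{i=j+1}^{j+L}\xi_i$. By Lemma \ref{lem:prior}(i),
\begin{equation}\label{eq:Tlow}
T_{n,j}(a)\ge-C\sum_{i=j+1}^{j+L}\xi_i .
\end{equation}
Suppose that $\tau_j\to t$. In local coordinates the block has length $L+o(1)$ and the intensity is $a/\gamma(t)+o(1)$. By the convergence at the end of Section \ref{sec:prior} and the coupling (D2), $\Zc_{n,j}$ converges in distribution to $\Zc(a/\gamma(t);y,y')$, as a continuous function of $(a,y,y')$. Hence $\E T_{n,j}(a)-L\Lambda_M(a/\gamma(\tau_j))\to0$ uniformly in $j$ and $a$, and the expected moduli of continuity of the $T_{n,j}$ are asymptotically small, uniformly in $j$.

Disjoint blocks give independent variables with bounded variances. Let $j$ run through an arithmetic progression in $[0,N-L]$ with step $L'\ge L$, possibly omitting boundedly many terms. Chebyshev's inequality, applied on a finite net of values of $a$, gives
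\begin{equation}\label{eq:lln}
n^{-1/3}\sum_jT_{n,j}(a)\longrightarrow\frac L{L'}\,I_M(a),\qquad I_M(a)=\int_0^1\gamma\,\Lambda_M(a/\gamma),
\end{equation}
uniformly in $a$, in probability.

\emph{Step 2: upper bound.} By (\ref{eq:crude}) and Lemma \ref{lem:lik} we can fix $R$ such that, on $\Omega_n$, the set $B_n=B_n(R)$ accounts for at least half of $\Lc_n(\alpha)$. For a residue $r$ modulo $L$, let $J_r=\{0<j<N:j\equiv r\}$. The $L$ sets
\[
B_{n,r}=\Bigl\{f:\sum_{j\in J_r}y_j^2\le RN/L\Bigr\}
\]
cover $B_n$. Consider the blocks with $j,j+L\in J_r$, and call such a block good for $f$ if $|y_j|,|y_{j+L}|\le M$. Put
\[
\tilde\ell(f)=\sum_{j\text{ good}}\{\ell_{n,j}(f)-T_{n,j}(a)\}.
\]
Given $(y_j)_{j\in J_r}$, the blocks are independent by (D1), so $e^{\tilde\ell}$ has conditional prior expectation at most $1$. By Lemma \ref{lem:prior}(iii),
\[
\int_{B_{n,r}}e^{\tilde\ell}\,d\Pi_\alpha\le\Pi_\alpha(B_{n,r})\le e^{-\alpha K+o(N)}.
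\]
For $f\in B_n\cap B_{n,r}$, let $\mathcal B$ be the set of cells $1<i<N$ that lie in no good block. Then $|\mathcal B|\le2RN/M^2+2L$. By (\ref{eq:cell}), (\ref{eq:Tlow}) and Lemma \ref{lem:lik},
\[
\ell_n(f)\le\tilde\ell(f)+\sum_jT_{n,j}(a)+C\sum_{i\in\mathcal B}\xi_id_i+2\sqrt N,
\]
where the first sum is over all blocks under consideration. By H\"older's inequality,
\[
\sum_{i\in\mathcal B}\xi_id_i\le|\mathcal B|^{1/4}\Bigl(\sum_i\xi_i^4\Bigr)^{1/4}\Bigl(\sum_{1<i<N}d_i^2\Bigr)^{1/2}\le CNM^{-1/2}.
\]
Summing over $r$ and using (\ref{eq:lln}), we get
\begin{equation}\label{eq:upper}
n^{-1/3}\log\Lc_n(\alpha)\le I_M(a)-aK+CM^{-1/2}+o_p(1).
\end{equation}

\emph{Step 3: lower bound.} Starting at $0$, alternate blocks of $L$ cells with buffers of $4M$ cells, and extend the last buffer to $1$. This last buffer has at most $2L$ cells. Restrict the values $y_j$ at all dividing points to $[-M,M]$. By Lemma \ref{lem:prior}(ii), their joint density is at least $\exp\{-\alpha K-CNM^{-3}-o(N)\}$.

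The ordinary buffers contain at most $4N/M^3$ cells, on which $d_i\le CM$. By (\ref{eq:cell}) and the Cauchy--Schwarz inequality, they contribute at least $-CNM^{-1/2}$ to $\ell_n$ on $\Omega_n$. The last buffer contributes $o(N)$.

Within a block, keep the normalized Dirichlet path fixed and move the end values by at most $L^{-2}$. In local coordinates, this changes the path by a monotone function bounded by $CL^{-2}$. Since $d_i\le CL$ in the block, $\ell_{n,j}$ changes by at most $CL^{-1}\sum_{i=j+1}^{j+L}\xi_i$. Integrating over a square of side $L^{-2}$ that contains the maximizing pair, we find
\[
\log\iint_{[-M,M]^2}\Zc_{n,j}(a;y,y')\,dy\,dy'\ge T_{n,j}(a)-4\log L-CL^{-1}\sum_{i=j+1}^{j+L}\xi_i .
\]
Different blocks have no end point in common, so these integrals multiply. By (\ref{eq:lln}),
\begin{equation}\label{eq:lower}
n^{-1/3}\log\Lc_n(\alpha)\ge\frac L{L+4M}\,I_M(a)-aK-CM^{-1/2}-o_p(1).
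\end{equation}
Together with (\ref{eq:crude}), this shows that $I_M(a)\le C$. So the factor $L/(L+4M)$ may be dropped from (\ref{eq:lower}).

Comparing (\ref{eq:upper}) and (\ref{eq:lower}) for two values of $M$, we see that $(I_M)$ is locally uniformly Cauchy. In the special case $f_0(t)=t$, $g=1$, $\sigma=1$ we have $I_M=\Lambda_M$. (The hyperprior has played no role so far.) This proves the convergence of $\Lambda_M$, and then (\ref{eq:free}) in general.

\emph{Step 4: the posterior.} On $\Omega_n$ we have, for all $\alpha$ and $R$,
\begin{equation}\label{eq:split}
\Lc_n(\alpha)\le e^{C_0N}\,\Pi_\alpha(B_n(R))+e^{(C_0-c_0R)N}.
\end{equation}
In the special case above, (\ref{eq:split}) and Lemma \ref{lem:prior}(iv) show that $\Lambda$ is bounded above and that $\Lambda(0+)=-\infty$. So the continuous function $\Psi$ tends to $-\infty$ at $0$ and at $\infty$, and $\A$ is nonempty and compact.

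By (\ref{eq:crude}) for $a\in[1,2]$, we have $\int\Lc_n\pi\ge e^{-CN}$ on $\Omega_n$. Combine this with Lemma \ref{lem:lik}, (\ref{eq:split}), Lemma \ref{lem:prior}(iii) and (iv), and $b+K>0$. Choosing first $R$ large, and then $a_0$ small and $a_1$ large, we obtain
\begin{equation}\label{eq:global}
\Pi\bigl(f\in B_n(R),\ a_0\le n^{-1/3}\alpha\le a_1\bigm|D_n\bigr)\longrightarrow1\quad\text{in probability.}
\end{equation}
We may assume that $\A\subset(a_0,a_1)$. On $[a_0,a_1]$ the posterior density of $n^{-1/3}\alpha$ is proportional to $\exp[n^{1/3}\{\Psi(a)+o_p(1)\}]$, uniformly in $a$. So it concentrates near $\A$.

Finally, let $a$ and $a'$ be maximizers for $b<b'$, respectively. Adding the two defining inequalities gives $a'\le a$. The open intervals $(\min\A,\max\A)$ belonging to different $b$ are therefore disjoint, and only countably many of them are nonempty.
\end{proof}

\section{Cube root $n$ convergence of the posterior}\label{sec:local}
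Fix $t_0\in(0,1)$, and let $\mu_n$ be the posterior law of the function $\phi$ in (\ref{eq:local}), for $t=t_0$. We regard $\mu_n$ as a random element of the space of probability measures on $\M$, with the weak topology.

\begin{theorem}\label{th:main}
Under the conditions of Sections 1 and \ref{sec:prior}, the following holds.
\begin{enumerate}
\item[(i)] For every sequence $R_n\to\infty$,
\[
\Pi\bigl(R_n^{-1}\le n^{1/3}|f(t_0)-f_0(t_0)|\le R_n\bigm|D_n\bigr)\longrightarrow1\quad\text{in probability.}
\]
\item[(ii)] Suppose that $\A=\{a^*\}$, as is the case for all but countably many $b$, and let $\lambda(t_0)$ be given by (\ref{eq:lambda}). Then
\[
(W_n,\mu_n)\stackrel{\mathcal D}\longrightarrow\bigl(W,\mu_{\lambda(t_0),W}\bigr).
\]
In particular, (\ref{eq:main}) holds for every $x\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a small $\eta>0$. Choose $\delta_0<\min(t_0,1-t_0)$ such that $g/g(t_0)$ and $f_0'/f_0'(t_0)$ are within $\eta$ of $1$ on $[t_0-\delta_0,t_0+\delta_0]$. Let $r_n$ be the largest power of $2$ with $r_nh\le\delta_0$. For $1\le r\le r_n$ and $I=[-r,r]$, both $|G_n(x)-x|$ and $|e_n(x)-x|$ are at most $2\eta r$ on $I$, if $n$ is large. By (\ref{eq:parts}),
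\[
\Bigl|H_{n,I}(\psi)+\tfrac12\int_I(\psi(x)-x)^2\,dx\Bigr|\le Cr\sup_I|W_n|+C\eta r^3,\qquad\psi\in A_r,
\]
with an absolute constant $C$. Doob's inequality gives $\P(\sup_I|W_n|>\eta r^2)\le C\eta^{-2}r^{-3}$.

Let $r$ be a power of $2$. If $\eta$ was chosen small enough, then outside an event of probability $O(r^{-3})$, condition (\ref{eq:H}) holds with $\delta=1/8$ at all scales $2r,4r,\dots,r_n$. Moreover, $f\in B_n(R)$ implies $\phi\in A_{r_n}$ for large $n$. We apply (\ref{eq:chain}) conditionally on $\alpha$ and use (\ref{eq:global}). This gives
\begin{equation}\label{eq:tight}
\limsup_n\E\mu_n(A_r^c)\le O(r^{-3})+\sum_{j\ge1}\sup_{a_0\le a\le a_1}\chi\bigl(a/\gamma(t_0),2^jr\bigr),
\end{equation}
which tends to $0$ as $r\to\infty$.

Let $\bar\mu_n$ be the joint posterior law of $(\alpha h,\phi)$. By (\ref{eq:global}) and (\ref{eq:tight}), the measures $\E\bar\mu_n$ are tight, and hence so are the pairs $(W_n,\bar\mu_n)$. Take a subsequence that converges in distribution to some $(W,\bar\mu)$. By Skorokhod's representation we may assume that the convergence is almost sure. Lemma \ref{lem:closed} then applies path by path. So the conditional laws $\mu^\lambda$ of $\phi$ under $\bar\mu$, given the first coordinate $\lambda$, are Gibbs measures for $(\lambda,W)$.

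By (\ref{eq:tight}) and Fatou's lemma, $\liminf_j\mu^\lambda(A^c_{2^j})=0$ for almost every $\lambda$, almost surely. Lemma \ref{lem:tail} and Theorem \ref{th:gibbs} give $\mu^\lambda=\mu_{\lambda,W}$. By Theorem \ref{th:alpha}, $\gamma(t_0)\lambda\in\A$ almost surely under $\bar\mu$.

Thus every subsequential limit of $\mu_n$ is a mixture of the measures $\mu_{a/\gamma(t_0),W}$, $a\in\A$. Under such a mixture, $\phi$ is almost surely continuous at $0$ and $\phi(0)$ has a continuous distribution. Both assertions follow, since $f(t_0)-f_0(t_0)=n^{-1/3}\{\sigma^2f_0'(t_0)/g(t_0)\}^{1/3}\phi(0)$.
\end{proof}

\begin{remark}\label{rem:sigma}
The results persist if $\sigma^2$ is replaced by a consistent estimator. This multiplies $\ell_n$ by a factor $s_n\to1$ in probability. The bounds leading to (\ref{eq:crude}) and (\ref{eq:global}) hold, with other constants, for all factors $s\in[1/2,2]$. The function $s\mapsto\log\int e^{s\ell_n}d\Pi_\alpha$ is therefore $O(N)$ on this interval. Since it is convex, it changes by $o_p(N)$ between $1$ and $s_n$, so (\ref{eq:free}) is unaffected. In the proof above, only a term $o_p(1)r^3$ is added to the left side of (\ref{eq:H}).
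\end{remark}

\section{Undercoverage and overcoverage of the credible intervals}\label{sec:cover}
The equal-tailed interval of credibility $1-\beta$ contains $f_0(t_0)$ exactly when $\Pi(f(t_0)\le f_0(t_0)\mid D_n)$ lies in $[\beta/2,1-\beta/2]$. We therefore define
\[
Z_\lambda=\mu_{\lambda,W}\{\phi(0)\le0\},\qquad\kappa_\beta(\lambda)=\P\{\beta/2\le Z_\lambda\le1-\beta/2\}.
\]
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th:cover}
Let $0<\beta<1$. If $\A=\{a^*\}$, the coverage probability of the equal-tailed credible interval for $f_0(t_0)$ converges to $\kappa_\beta(\lambda(t_0))$. The function $\kappa_\beta$ is continuous, takes its values in $(0,1)$, and satisfies
\[
\lim_{\lambda\to0}\kappa_\beta(\lambda)=0,\qquad
\lim_{\lambda\to\infty}\kappa_\beta(\lambda)=2\Phi\bigl(\sqrt2\,\Phi^{-1}(1-\beta/2)\bigr)-1>1-\beta .
\]
\end{theorem}

The theorem rests on three lemmas. We first note how $\mu_{\lambda,w}$ responds to a change of $w$. If $J$ is a bounded interval and $w_\theta(x)=w(x)+\theta\int_0^x1_J$, then $w_\theta$ is regular along with $w$, and
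\begin{equation}\label{eq:tilt}
\mu_{\lambda,w_\theta}(d\phi)\propto\exp\Bigl(\theta\int_J\phi\Bigr)\,\mu_{\lambda,w}(d\phi).
\end{equation}
Indeed, the right side has finite mass by (\ref{eq:tail}), it is tempered, and it has the required conditional law on every interval containing $J$.

\begin{lemma}\label{lem:atomless}
The distribution function of $Z_\lambda$ is continuous, and strictly increasing on $[0,1]$. Moreover, $\lambda\mapsto Z_\lambda$ is almost surely continuous.
\end{lemma}

\begin{proof}
Let $\zeta_1,\zeta_2$ be the increments of $W$ over $[-1,0]$ and $[0,1]$. Condition on the process $W(x)-\int_0^x(\zeta_11_{[-1,0]}+\zeta_21_{[0,1]})$, which is independent of them. By (\ref{eq:tilt}), $Z_\lambda$ is then a real analytic function of $(\zeta_1,\zeta_2)$.

The event $\{\int_{-1}^0\phi>0\}$ has positive mass by Theorem \ref{th:gibbs}, and it implies $\phi(0)>0$. So $Z_\lambda\to0$ as $\zeta_1\to\infty$. Likewise $Z_\lambda\to1$ as $\zeta_2\to-\infty$. The function therefore takes every value in $(0,1)$, and its level sets are Lebesgue null. This proves the first assertion. The second follows from Theorem \ref{th:gibbs}.
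\end{proof}

In the next proof we bound a posterior variance by Gaussian integration by parts. This device is familiar from disordered systems, see for example \cite{Chatterjee}.

\begin{lemma}\label{lem:small}
As $\lambda\to0$, $\min(Z_\lambda,1-Z_\lambda)\to0$ in probability.
\end{lemma}

\begin{proof}
Put $\rho=\{\log(1/\lambda)\}^{1/3}$, $\tilde\phi(x)=\phi(\rho x)/\rho$ and $\mu=\mu_{\lambda,W}$. By (\ref{eq:tail}), $\mu(A_r^c)\le Ce^{-cr^3}$ for $r\ge C(\rho+\|W\|_0)$, uniformly in small $\lambda$. Hence $\E\int\tilde\phi(x)^2d\mu\le C(1+x^2)$, and $\E\mu(A_{s\rho})\to1$ for every sufficiently large fixed $s$. In particular, the random laws of $\tilde\phi$ are tight. Let $\tilde\mu$ be a limit in distribution along a sequence $\lambda\to0$.

We first show that $\tilde\mu$ is a point mass. Let $J$ be a bounded interval, and let $\zeta$ be the standardized increment of $W$ over $\rho J$. By (\ref{eq:tilt}), $\mu$ depends on $\zeta$ through the factor $\exp(\zeta\rho^{3/2}|J|^{-1/2}\int_J\tilde\phi)$. Integration by parts with respect to $\zeta$ gives
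\[
\rho^{3/2}|J|^{-1/2}\,\E\,\mathrm{Var}_\mu\Bigl(\int_J\tilde\phi\Bigr)=\E\Bigl\{\zeta\int\Bigl(\int_J\tilde\phi\Bigr)d\mu\Bigr\}=O(1).
\]
So the variance tends to $0$ for every $J$ with rational end points, and $\tilde\mu$ is the point mass at a random function $\psi\in\M$.

Next we show that $\psi$ is a step function. Let $I=[-s\rho,s\rho]$. If $\phi\in A_{s\rho}$ and $\|W\|_0\le\rho$, the density of $P_I^{\lambda,W}(\cdot\mid\phi)$ with respect to $Q_I^\lambda(\cdot\mid\phi)$ is at most $e^{Cs^3\rho^3}=\lambda^{-Cs^3}$. By (D2), with $m=2s\rho\lambda$, the reference probability that the first $k$ atoms leave a fraction of the mass larger than $\lambda$ is at most
\[
(1-\lambda^m)^k\le(2s\rho^4\lambda)^k .
\]
Fix $k>Cs^3$. With probability tending to $1$, $\tilde\phi$ is then within $3s\lambda$ on $[-s,s]$ of a nondecreasing step function with at most $k$ jumps. Hence $\psi$ takes at most $k+1$ values on $(-s,s)$.

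It follows that, almost surely, $\psi$ is continuous at $x$ and $\psi(x)\ne x$ for Lebesgue almost every $x$. Since $\psi(x)-x$ is stationary, Fubini's theorem shows that this holds almost surely at $x=0$. Along our sequence, $Z_\lambda$ therefore converges in distribution to $1_{\{\psi(0)<0\}}$.
\end{proof}

For large $\lambda$ the gamma process is close to a Brownian motion with drift. The limit below agrees with the one found in \cite{SV} for an undersmoothing Brownian motion prior.

\begin{lemma}\label{lem:large}
As $\lambda\to\infty$, $\Phi^{-1}(Z_\lambda)$ converges in distribution to $N(0,1/2)$.
\end{lemma}

\begin{proof}
Put $u(x)=\lambda^{1/4}\{\phi(\lambda^{1/2}x)-\lambda^{1/2}x\}$, $B(x)=\lambda^{-1/4}W(\lambda^{1/2}x)$ and $v=\lambda^{3/4}$. Then $B$ is a standard Brownian motion. On an interval $[0,L]$ in the new coordinates, with $L\ge8$ an integer, the log weight is $H(u)=\int_0^Lu\,dB-\frac12\int_0^Lu^2$. For each fixed $u$ we have $\E e^{H(u)}=1$.

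Let $S(x)=\Xi(v^2x)/v-vx$ and $F(x)=\Xi(v^2x)/\Xi(v^2L)$. By (D3), the reference path with $u(0)=y$ and $u(L)=y'$ is
\begin{equation}\label{eq:bridge}
u=u^0+y+(y'-y)F,\qquad u^0(x)=v\{LF(x)-x\}=\frac{S(x)-xS(L)/L}{1+S(L)/(vL)} .
\end{equation}
The martingale $S$ has variance function $x$, converges to Brownian motion as $v\to\infty$, and satisfies $\log\E e^{\theta S(1)}\le\theta^2$ for $|\theta|\le v/2$. The path $u^0$ is independent of $S(L)$, and $\P(|S(L)|\le L/2)\ge1/2$. In upper bounds for $u^0$ we may therefore assume $|S(L)|\le L/2$, at the cost of a factor $2$. In that case $\sup|u^0|\le4\sup|S|$, and the oscillation of $u^0$ on a unit cell is at most $1$ plus twice that of $S$.

Let $\bar u$ denote the function of averages of $u$ over the unit cells. By Doob's inequality and the independence of the increments of $S$,
\begin{equation}\label{eq:expmom}
\E\exp\int_0^L|u^0-\bar u^0|\le e^{CL},\qquad\limsup_{v\to\infty}\E e^{\theta\sup|u^0|}<\infty\quad(\theta>0).
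\end{equation}
Here and in Step 1, $v$ exceeds an absolute constant, and $c,C$ are absolute constants.

\emph{Step 1: a uniform bound.} Fix $\lambda$ and let $L\to\infty$. Let $Q$ be the law of $u^0$, and let $\nu_L$ be the probability measure proportional to $e^HdQ$.

From any point of $[-1,1]$, the process $S$ stays in $[-2,2]$ for a unit of time and ends in $[-1,1]$ with probability at least $c$. So the event $E=\{\sup|u|\le8\}$ has $Q(E)\ge c^L$. Jensen's inequality for $Q(\cdot\mid E)$ gives
\[
\int e^H\,dQ\ge c^L\exp\{-32L-O_p(\sqrt L)\}.
\]
For $R>0$, let $E_1=\{\int|u-\bar u|>RL\}$ and $E_2=\{\int\bar u^2>R^2L\}$. By (\ref{eq:expmom}), $\E\int_{E_1}e^HdQ=Q(E_1)\le e^{(C-R)L}$. Further, $H(u)=H(\bar u)+H(u-\bar u)$, where $\E\int e^{H(u-\bar u)}dQ=1$, and on $E_2$,
\[
H(\bar u)\le\sum_{j=1}^L\{B(j)-B(j-1)\}^2-R^2L/4 .
\]
By Markov's inequality and the law of large numbers, $\nu_L(E_1\cup E_2)\to0$ in probability if $R$ is a sufficiently large absolute constant.

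Outside $E_1\cup E_2$ we have $\int_0^L|u|\le2RL$. For $s\in[3/8,5/8]$, Theorem \ref{th:gibbs} and the stationarity of the increments of $W$ show that the law of $u(sL)$ under $\E\nu_L$ converges to the law of $u(0)$ under $\E\mu_{\lambda,W}$. Truncating $|u|$, integrating over $s$ and removing the truncation, we get
\begin{equation}\label{eq:L1}
\E\int|u(0)|\,d\mu_{\lambda,W}\le8R\qquad\text{for all large }\lambda .
\end{equation}

\emph{Step 2: a fixed interval.} Fix $L$ and $M$, and let $v\to\infty$ along a sequence. Realize the processes $S$ independently of $B$, in such a way that they converge uniformly on $[0,L]$. Then $u^0$ converges uniformly to a Brownian bridge, and $F(x)\to x/L$. The variables $e^{H(u^0)}$ converge in probability to the corresponding expression for the bridge, now with a Wiener integral. All of them have mean $1$, so they converge in $L_1$.

With $l=y+(y'-y)F$ we have
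\[
H(u^0+l)-H(u^0)=\int l\,dB-\int u^0l-\tfrac12\int l^2 .
\]
This converges almost surely, uniformly in $|y|,|y'|\le M$, and it is at most $\Theta=4M\sup|B|+ML\sup|u^0|$. By the Cameron--Martin formula and (\ref{eq:expmom}), $\E e^{H(u^0)+2\Theta}$ stays bounded. The Cauchy--Schwarz inequality then shows that $e^{H(u^0)+\Theta}$ is uniformly integrable. So for every bounded Lipschitz function $\varphi$, the expectation of $\varphi(u(L/2))$ under the reweighted law of (\ref{eq:bridge}) converges in probability, uniformly in $|y|,|y'|\le M$, to its expectation under the reweighted Brownian bridge from $y$ to $y'$.

The latter law is a Gaussian posterior in the white noise model. Its covariance is the Green function of $1-d^2/dx^2$ with zero boundary conditions. After translating the interval to $[-L/2,L/2]$, the value $u(0)$ is thus normal, with variance $k_L(0)$ and mean
\[
\int_{-L/2}^{L/2}k_L\,dB+\frac{y+y'}{2\cosh(L/2)},\qquad k_L(x)=\frac{\sinh(L/2-|x|)}{2\cosh(L/2)} .
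\]

By (\ref{eq:L1}) and stationarity, the end values $u(\pm L/2)$ lie in $[-M,M]$ except with $\E\mu_{\lambda,W}$-probability $16R/M$. Let $\lambda$, $L$ and $M$ tend to infinity, in this order. We find that the law of $u(0)$ under $\mu_{\lambda,W}$ approaches $N(\zeta,1/2)$, weakly in probability, where $\zeta=\frac12\int e^{-|x|}dB(x)$ has variance $1/4$. Hence $Z_\lambda-\Phi(-\sqrt2\,\zeta)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cover}]
By (\ref{eq:main}) with $x=0$, $\Pi(f(t_0)\le f_0(t_0)\mid D_n)$ converges in distribution to $Z_{\lambda(t_0)}$. Lemma \ref{lem:atomless} gives the convergence of the coverage, the continuity of $\kappa_\beta$, and $0<\kappa_\beta<1$. Lemmas \ref{lem:small} and \ref{lem:large} give the two limits.
\end{proof}

Since $a^*$ is determined by the whole regression function, while $\gamma(t_0)$ is local, both extremes can be approached at the same time.

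\begin{corollary}\label{cor:both}
Fix $g$, $\sigma$ and two points $t_1\ne t_2$ in $(0,1)$. There are regression functions $f_1,f_2,\dots$ with continuous positive derivatives such that, for all but countably many $b>0$ and every $\beta$, the limiting coverage under $f_k$ tends to $0$ at $t_1$ and to $2\Phi(\sqrt2\,\Phi^{-1}(1-\beta/2))-1$ at $t_2$, as $k\to\infty$.
\end{corollary}

\begin{proof}
Take $f_k'(t_1)=k$, $f_k'(t_2)=1/k$ and $1/k\le f_k'\le k$. Let $f_k'=1$ outside a set of measure at most $1/2$, which we take so small that $\int\gamma_k$, $K_k$ and $\int\gamma_k\Lambda(1/\gamma_k)$ stay bounded. Then $\Psi_k(1)$ is bounded below. Since $\Lambda$ is bounded above and $\Lambda(0+)=-\infty$, we have $\Psi_k(a)\to-\infty$ as $a\to0$ or $a\to\infty$, uniformly in $k$. The maximizers therefore stay in a compact subset of $(0,\infty)$. Outside a countable set of values of $b$, they are unique for every $k$. So $\lambda(t_1)\to0$ and $\lambda(t_2)\to\infty$.
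\end{proof}

Hence no fixed change of the credibility level gives valid intervals. A data-dependent change does. Let $\hat a_n$ be the posterior median of $n^{-1/3}\alpha$, let $\hat\gamma_n$ be a consistent estimator of $\gamma(t_0)$, and put $\hat\lambda_n=\hat a_n/\hat\gamma_n$. One can base $\hat\gamma_n$ on the difference quotients of $\G_n$ and $\hat f_n$ over $t_0\pm n^{-1/8}$. Indeed, $\ell_n(\hat f_n)\ge0$, so Lemma \ref{lem:lik} gives $|\hat f_n-f_0|=O_p(n^{-1/6})$ uniformly near $t_0$.

\begin{corollary}\label{cor:calib}
Let $\A=\{a^*\}$, and let $q_\lambda$ be the quantile function of $Z_\lambda$. The interval between the posterior quantiles of $f(t_0)$ of orders $q_{\hat\lambda_n}(\beta/2)$ and $q_{\hat\lambda_n}(1-\beta/2)$ has length $O_p(n^{-1/3})$, and its coverage probability tends to $1-\beta$.
\end{corollary}

\begin{proof}
By Theorem \ref{th:alpha}, $\hat\lambda_n\to\lambda(t_0)$ in probability. By Lemma \ref{lem:atomless}, $q_\lambda(p)$ lies in $(0,1)$ and is continuous in $\lambda$, for $0<p<1$. Now apply Theorem \ref{th:main}.
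\end{proof}

\section{Concluding remarks}
The Dirichlet process with a gamma hyperprior gives a posterior with cube root asymptotics, without a projection and without reference to the sample size. Its limit differs from that of the projection posterior and of the percentile bootstrap in \cite{CG,GJ23}. In those limits the prior has disappeared. Here it survives through $\lambda(t_0)$, because one concentration parameter has to serve the whole interval. Where $\gamma$ is large, this parameter is too small and the posterior commits itself to a coarse step function. Where $\gamma$ is small, the posterior behaves like that of a Brownian motion prior and is conservative.

Some questions remain open. We have not shown that the exceptional set of values of $b$ is empty; this would follow from strict concavity of $\Lambda$. For an exceptional $b$, the rate in Theorem \ref{th:main}(i) still holds, and the limit points are mixtures of the measures $\mu_{\lambda,W}$. We do not know whether $\kappa_\beta$ is monotone. We also have no closed form for the law of $Z_\lambda$, so the use of Corollary \ref{cor:calib} requires a numerical table, which can be based on the approximation by bounded intervals in Theorem \ref{th:gibbs}.

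\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:lik}]
The bound on $\sum\xi_j^4$ follows from Chebyshev's inequality. Let $j\in\{1,N\}$, and regard functions as vectors of their values at the $m$ ordered design points of cell $j$. Let $\hat\e$ be the Euclidean projection of the error vector on the cone of nondecreasing vectors. By the max-min formula for isotonic regression,
\[
\min_{k\ge i}\frac{\e_1+\dots+\e_k}{k}\le\hat\e_i\le\max_{k\le i}\frac{\e_k+\dots+\e_m}{m-k+1}.
\]
Doob's inequality for reverse martingales gives $\E\hat\e_i^2\le4\sigma^2\{1/i+1/(m-i+1)\}$. So $\|\hat\e\|^2=O_p(\log n)$.

Put $z=f_0-f_0(\tau_j)$, so that $\|z\|=O(1)$, and $\Delta=f-f_0$. Since $\Delta+z$ lies in the cone, $\langle\e,\Delta+z\rangle\le\|\hat\e\|\,\|\Delta+z\|$. Hence
\[
\sigma^2(S_j-V_j/4)=\langle\e,\Delta\rangle-\|\Delta\|^2/4\le\|\hat\e\|^2+\|\hat\e\|\,\|z\|+|\langle\e,z\rangle|=O_p(\log n),
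\]
uniformly in $f$. With probability tending to $1$, (\ref{eq:cell}) now gives
\[
\ell_n(f)\le2\sqrt N+\sum_{1<j<N}S_j-\tfrac14\sum_{j=1}^NV_j\le CN+C\sum_{1<j<N}\xi_jd_j-c\sum_{0<j<N}y_j^2 .
\]
Finally, use $\xi_jd_j\le\eta d_j^2+\xi_j^2/\eta$ with a small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
(i) Put $k=j'-j$. By (D1), the normalized increments over the $k$ cells have the density in (D4), with $m\asymp k$ and $p_i\asymp1/k$. On the event in question, $q_i\asymp1/k$. So the density is at least $(ck)^k$ on a set of volume at least $(c/k)^{k-1}$.

(ii) Let $L_i=j_i-j_{i-1}$ and $p_i=\tau_{j_i}-\tau_{j_{i-1}}\asymp L_i/N$. On the cube, the increment of $f$ over the $i$th interval is
\[
p_if_0'(\tau_{j_i})\{1+\zeta_i+o(1)\},\qquad|\zeta_i|\le2M/L_i\le1/2,
\]
uniformly in $i$. Moreover, $(\theta_0,\theta_1)\to(f_0(0),f_0(1))$. Hence the increments $q_i$ of $F$ satisfy $\KL(p,q)\le K+CkM/N+o(1)$.

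In (D4) we have $\omega(\alpha)\ge cN^{-1/2}$, $\omega(\alpha p_i)\le C$ and $1/q_i\ge cN/M^4$. The density of $(\theta_0,\theta_1)$ is bounded below on the relevant set, and the change of variables to $(y_{j_0},\dots,y_{j_k})$ has Jacobian at least $(c/N)^{k+1}$. The product of these bounds is at least $\exp\{-\alpha K-CkM-o(N)\}$.

(iii) Divide $[0,1]$ into $k$ equal cells. Let $q_i$ and $q_i^0$ be the normalized increments of $f$ and $f_0$. On the event in question, $f(1)-f(0)\ge f_0(1)-f_0(0)-o(1)$, so that $q_i\le q_i^0+o(1)$ for $1<i<k$. Using $q_1,q_k\le1$, we get
\[
\KL(p,q)\ge-\frac{2\log k}{k}-\frac1k\sum_{1<i<k}\log(kq_i^0)-o(1)\ge K-\eta/2,
\]
if $k$ is fixed and large and $n$ is large. Since $\prod_iq_i^{-1}=k^ke^{k\KL(p,q)}$, the density in (D4) is at most $C_k\alpha^{k/2}\exp\{-(\alpha-k)\KL(p,q)\}$ for $\alpha\ge k$. This gives the claim.

(iv) Let $q_j$, $1<j<N$, be the increments of $f$ over the interior cells of the grid, normalized to have sum $1$. On $B_n(R)$ we have $q_j\le Cd_j/N$, and so $\sum q_j^2\le C/N$; here constants depend on $R$. The $q_j$ that exceed $1/(2N)$ have sum at least $1/2$. By the Cauchy--Schwarz inequality, there are at least $k=\lceil cN\rceil$ of them.

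Under $\Pi_\alpha$, the vector $q$ has a Dirichlet distribution with parameters at most $C\alpha/N$, whose sum $\alpha'$ is at least $\alpha/2$. For any set $J$ of $k$ indices,
\[
\int\prod_{j\in J}q_j\,d\Pi_\alpha\le\frac{(C\alpha/N)^k}{\alpha'(\alpha'+1)\cdots(\alpha'+k-1)}\le\frac{2(C/N)^k\alpha^{k-1}}{(k-1)!}.
\]
By Markov's inequality and a union bound over $J$, we get $\Pi_\alpha(B_n(R))\le C^N(Ca_0)^{k-1}$ for $\alpha\le a_0n^{1/3}$. This is at most $e^{-R'N}$ if $a_0$ is small.
\end{proof}

\end{document}
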